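# Paying by the Area: The Stopping-Time Tail of Quantum Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum search asks for one of $t$ marked items among $N$ using few queries. When $t$ is unknown, the number of queries is random. Its mean can be made $O(\sqrt{N/t})$, but the standard algorithm comes with only a polynomial tail bound. A bound of $O(\sqrt{N/t}\,\ln(1/\delta))$ queries with probability $1-\delta$ is attainable if the algorithm is told either the order of $t$ or the value of $\delta$. We settle whether a single algorithm can attain it for all $t$ and $\delta$. None can, and we determine the loss. First, the smallest possible leading factor is $(1+o(1))\ln N/(4\pi)$. Second, a bound of $O(g_m\sqrt{N/t})$ can hold with probability $1-2^{-m}$ for all $m$, $N$ and $t$ if and only if $\sum_m1/g_m<\infty$. The same criterion governs approximate counting. We also find the query complexity of search when the permitted error depends on $t$. The algorithms adapt a two-dimensional restart schedule from best arm identification, and the lower bounds hold for all quantum algorithms.

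## 1 Introduction

Unstructured search is a basic subroutine of quantum computing. An algorithm queries a list of $N$ items, of which $t$ are marked, and must return a marked one. Grover's (1996) method does this with $O(U)$ queries, where $U:=\sqrt{N/t}$, if the length of the run is tuned to $t$. In most applications $t$ is unknown, so the algorithm tries runs of different lengths until one succeeds.

Two guarantees have been available since the late 1990s. Boyer et al. (1998) obtain an expected cost of $O(U)$ without knowing $t$. Buhrman et al. (1999) find the optimal cost of reaching failure probability $\delta$ when at least $t$ marked items are promised. It is $\Theta(U\ln(1/\delta))$ for $t\le N/4$ and $2^{-t}\le\delta\le1/2$. These results leave open whether one algorithm, told neither $t$ nor $\delta$, can match the second bound. This amounts to asking for an exponential tail on the scale $U$. Classical sampling has such a tail on its own scale $N/t$, with no tuning. We have not seen the quantum question stated in this form, and we know of no earlier answer.

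Balagopalan et al. (2025) study the tail of the stopping time in best arm identification. Their meta algorithm, BrakeBooster, restarts a base algorithm over a two-dimensional grid of trial counts and per-trial budgets. We adapt this grid to quantum search and prove that its cost is unavoidable there.

- **An area law for all quantum algorithms.** Plot the log-confidence reached after $T$ queries against the difficulty of the instance. The area under this curve is at most $2\pi T$. This rules out an exponential tail on the scale $U$.
- **The exact price of an exponential tail.** If $t$ is known only up to a factor $R$, the best bound of the form $C\cdot U\ln(1/\delta)$ has $C=(1+o(1))\ln R/(4\pi)$ as $R\to\infty$.
- **A meta algorithm for every attainable tail.** DeadlineGrid attains, up to constants, every tail bound on the scale $U$ that the area law permits. Variants solve the fixed-budget problem and approximate counting.

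**Table 1.** Queries that suffice with probability $1-\delta$, where $L=\ln(1/\delta)$.

| Algorithm | Needs order of $t$ | Needs $\delta$ | Queries |
|---|---|---|---|
| Classical sampling; Tulsi et al. (2006) | no | no | $O(U^2L)$ |
| Boyer et al. (1998) | no | no | $U\delta^{-O(1)}$ |
| Buhrman et al. (1999); Yoder et al. (2014) | yes | yes | $O(UL)$ |
| Repetition at one budget | yes | no | $O(UL)$ |
| Doubling, $O(L)$ trials per budget | no | yes | $O(UL)$ |
| BrakeBooster on Boyer et al. | no | no | $UL\,\mathrm{polylog}(UL)$ |
| Section 3 | no | no | $(1+o(1))\frac{\ln N}{4\pi}UL$; the constant is optimal |
| Section 4 | no | no | $O(UL\ln^{1+\epsilon}(2+L))$; $\epsilon=0$ is impossible |

## 2 Problem Definition and Preliminaries

The input $x\in\{0,1\}^N$ is accessed through the oracle $|i,z\rangle\mapsto|i,z\oplus x_i\rangle$. We write $t=|x|$ and $\theta=\arcsin\sqrt{t/N}$. An algorithm knows $N$ and may use any unitaries, measurements and classical control.

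**Definition 2.1 (Search algorithm).** A search algorithm stops only with an index $i$ such that $x_i=1$. Its stopping time $\tau$ is the number of queries it makes, with $\tau=\infty$ if it never stops.

In particular, $\tau=\infty$ when $x=0$. Any procedure can be put in this form by checking its answer with one more query.

We describe tails through their quantiles.

**Definition 2.2 (Profile).** Let $0<g_1\le g_2\le\cdots$. A family of search algorithms, one for each $N$, has profile $g$ if
$$\mathbb P_x\big(\tau>g_m\sqrt{N/t}\big)\le2^{-m}\qquad\text{for all }N,\ x\ne0,\ m\ge1.$$

An exponential tail corresponds to $g_m=O(m)$. The algorithm of Boyer et al. lengthens its runs geometrically after each failure, so its analysis gives only $g_m=2^{O(m)}$.

A picture shows the difficulty. Making $m$ trials with budget $b$ gives failure probability $2^{-m}$ on all inputs with $U\lesssim b$. In the plane of difficulty and log-confidence, these trials cover a rectangle, and their cost is proportional to its area. An exponential tail requires covering, by time $T$, the region under the hyperbola $m\approx T/U$. That region has area of order $T\ln T$.

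This is only a heuristic about restarts, since a quantum algorithm could combine different run lengths coherently. Our first theorem shows that the area must be paid for regardless. For $u>0$, put $\lambda(u)=1/(1+u^2)$, so that a marked fraction $\lambda(u)$ corresponds to $U=\sqrt{1+u^2}$. All proofs are in the appendix.

**Theorem 2.3 (Area law).** Fix a search algorithm and $T\ge0$. Let $F(\lambda)$ be the probability that $\tau>T$ when each item is marked independently with probability $\lambda$. Then
$$\int_0^\infty\ln\frac1{F(\lambda(u))}\,du\le2\pi T.$$

The constant is sharp. As $N\to\infty$, a Grover run with $j$ iterations and one check has area $\pi(2j+1)$, by the equality case of Lemma D.1. For comparison, $T$ classical samples have area $\pi T$. Thus quantum search gains at most a factor of two in area. Its quadratic speedup comes from moving area toward large $u$.

**Theorem 2.4 (No exponential tail).** If some family of search algorithms has profile $g$, then
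$$\sum_{m\ge1}\frac1{g_m}\le\frac{2\pi}{\ln2}.$$

This excludes $g_m=O(m)$, and even $g_m=O(m\ln(m+1))$. There are two natural ways to weaken the goal. We can keep the exponential shape and let the constant grow with the uncertainty about $t$, or keep absolute constants and change the shape. The next two sections find the optimum in each case.

## 3 Harmonic Grover Search (HGS)

For integers $1\le t_1\le t_2\le N$, let $C(N,t_1,t_2)$ be the infimum of all $C$ for which some search algorithm satisfies
$$\mathbb P_x\big(\tau>C\sqrt{N/t}\,\ln(1/\delta)\big)\le\delta\qquad\text{whenever }t_1\le t\le t_2\text{ and }0<\delta\le\tfrac12.$$

Like a row of BrakeBooster, HGS spends about the same number of queries on each budget in a geometric sequence. To obtain the best constant, we use a ratio close to one and add trials one at a time.

> **Algorithm 1: HGS**
>
> **Input:** $N,t_1,t_2$, and parameters $A>1$, $\eta>0$.
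>
> Let $Y=\{e^{k\eta}:k=0,1,\dots\}\cap\big[\sqrt{N/t_2}/(2A),\ A\sqrt{N/t_1}\big]$.
>
> For $(m,y)\in\{1,2,\dots\}\times Y$, in nondecreasing order of $my$:
> 1. Apply $\lfloor y/2\rfloor$ Grover iterations to a fresh uniform superposition, and measure.
> 2. Query the outcome, and stop if it is marked.

**Theorem 3.1 (Price of an exponential tail).** As $R=t_2/t_1\to\infty$, uniformly in $N$ and $t_1$,
$$C(N,t_1,t_2)=(1+o(1))\frac{\ln R}{4\pi}.$$
The upper bound is attained by HGS, with a vanishing share of the queries given to classical sampling and to Algorithm 2. With no information about $t$, the price is $(1+o(1))\ln N/(4\pi)$.

The two bounds meet because Grover runs waste no area. A run of length $y$ contributes about $-\ln\cos^2(y\theta)$ to the log-confidence. This quantity oscillates with $\theta$, but its sum over the schedule is a Riemann sum for
$$\int_0^\infty\frac{-\ln\cos^2z}{z^2}\,dz=\pi.$$
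The schedule therefore spreads the available area along the required hyperbola.

## 4 DeadlineGrid: A Meta Algorithm

Consider any base routine $\mathcal B(b)$ that costs at most $b$ and either returns a verified solution or fails. Assume that it succeeds with probability at least $1/2$ whenever $b\ge b^*$, where $b^*\ge1$ is unknown.

BrakeBooster explores the grid of trial counts and budgets along curves on which their product is constant. We let the desired profile determine the curves instead.

> **Algorithm 2: DeadlineGrid**
>
> **Input:** a routine $\mathcal B$ and a profile $g$ with $S:=\sum_m1/g_m<\infty$.
>
> Give each pair $(m,k)$, with $m\ge1$ and $k\ge0$, the deadline $g_m2^k$.
>
> For each pair, in nondecreasing order of deadline, run an independent copy of $\mathcal B(2^k)$. Stop at the first success.

**Theorem 4.1 (Stopping tail).** For every $m\ge1$, the total cost $\tau$ of DeadlineGrid satisfies
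$$\mathbb P(\tau>4Sg_mb^*)\le2^{-m}.$$

No logarithm of $b^*$ appears. Taking randomized Grover runs as the base routine gives a converse to Theorem 2.4.

**Corollary 4.2 (Attainable tails).** Every profile with $\sum_m1/g_m\le1/32$ is attained by a family of search algorithms. Hence a constant multiple of a profile $g$ is attainable if and only if $\sum_m1/g_m<\infty$.

For example, take $g_m=O(m\ln^{1+\epsilon}(m+1))$ with $\epsilon>0$ fixed. One algorithm then has the optimal mean $O(U)$ and satisfies
$$\mathbb P(\tau>sU)\le\exp\big(-\Omega(s/\ln^{1+\epsilon}s)\big)$$
for all large $s$. No algorithm achieves this with $\epsilon=0$.

**Fixed budget.** When the permitted error is very small, it helps to use the fact that $t$ is an integer. The next theorem includes this regime.

**Theorem 4.3 (Error depending on $t$).** Let $N\ge4$ and $K=\lfloor\log_2N\rfloor-2$. Let $0\le m_0\le\dots\le m_K$ be integers with $m_K\ge1$. Let $Q$ be the least $T$ for which some search algorithm has $\mathbb P_x(\tau>T)\le2^{-m_k}$ for all $k$ and all $x$ with $|x|\ge2^k$. Then, with absolute constants,
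$$Q=\Theta\Big(\sum_{k=0}^K\sqrt{N/2^k}\,\min\{2^k,m_k\}\Big).$$

A sequence with a single jump recovers the trade-off of Buhrman et al. (1999). In general, the costs of the different scales add up. For instance, with $m_k=\lceil2^{k/2}\rceil$, each requirement alone costs $\Theta(\sqrt N)$, while meeting all of them costs $\Theta(\sqrt N\log N)$.

**Approximate counting.** Amplitude estimation finds $\theta$ to within $O(\ln(1/\delta)/T)$ using $T$ queries, provided that $\delta$ is chosen in advance. Say that a family of $T$-query estimators, one for each $N$ and $T$, has profile $g$ if
$$\mathbb P_x\big(|\hat\theta-\theta|>g_m/T\big)\le2^{-m}\qquad\text{for all }N,\ T,\ x,\ m.$$
An estimate cannot be checked with a query, so here we also use the voting step of BrakeBooster, in the form of medians.

**Theorem 4.4 (Estimation at all confidence levels).** A constant multiple of a profile $g$ is attained by a family of quantum estimators if and only if $\sum_m1/g_m<\infty$.

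So no quantum estimator has error $O(\ln(1/\delta)/T)$ at every confidence level at once. The classical sample frequency does achieve its own rate, $O(\sqrt{\ln(1/\delta)/T})$, at every level.

## 5 Related Work

Search with unknown $t$ goes back to Boyer et al. (1998), and Brassard et al. (2002) extend it to amplitude amplification and estimation. Buhrman et al. (1999) determine the optimal error under a single lower bound on $t$. We borrow their use of exact searches for small $t$ in Theorem 4.3. The fixed-point algorithms of Grover (2005) and Tulsi et al. (2006) need no information about $t$, but converge on the classical scale. Chakraborty et al. (2005) prove lower bounds for such error reduction and treat marked fractions in a known interval. Yoder et al. (2014) restore the quadratic speedup for fixed-point search, given a lower bound on the fraction and a target error. More recently, Ambainis et al. (2023) revisit earlier guesses of $t$ in variable-time search, and Guţoiu et al. (2026) select runs using a posterior on $t$. To our knowledge, none of these works characterizes the errors attainable for all $t$ simultaneously.

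Our schedules descend from BrakeBooster (Balagopalan et al., 2025), which builds on Hyperband (Li et al., 2018). Giving equal time to geometrically spaced budgets already appears in Luby et al. (1993). Their lower bound concerns restart strategies, whereas ours cover arbitrary quantum algorithms. The interval intersection in the proof of Theorem 4.4 follows Devroye et al. (2016), who study classical estimators that do not depend on $\delta$.

The analysis behind the area law is classical. Lemma D.1 is a logarithmic-integral identity of the same kind as Bode's (1945) sensitivity integral. Related convergence conditions govern Fourier decay (Ingham, 1934) and fast decreasing polynomials (Ivanov and Totik, 1990), and Imai and Hayashi (2009) study the tails of phase estimation by Fourier methods. We reach this setting through the polynomial method (Beals et al., 2001) and a standard symmetrization over independent marks (see Aaronson et al., 2020). Our contribution is the resulting query lower bounds and the schedules that match them.

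## 6 Conclusion

We have determined which stopping-time tails are compatible with the quadratic speedup of search, and the leading constant in the price of an exponential tail. Several questions remain. First, Theorem 2.4 and Corollary 4.2 differ by a constant factor, and the exact set of attainable profiles is unknown. Second, Theorem 3.1 does not identify the lower-order terms, which matter for moderate $R$. Finally, Theorem 4.3 may extend to all symmetric functions, with an error that depends on the Hamming weight.

## Impact Statement

The results are mathematical bounds on query algorithms, and we foresee no direct societal risk.

## References

- Aaronson, Kothari, Kretschmer, Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. CCC, 2020.
- Ambainis, Kokainis, Vihrovs. Improved algorithm and lower bound for variable time quantum search. arXiv:2302.06749, 2023.
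- Balagopalan, Nguyen, Zhao, Jun. Fixing the loose brake: Exponential-tailed stopping time in best arm identification. ICML, 2025. arXiv:2411.01808.
- Beals, Buhrman, Cleve, Mosca, de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.
- Bode. *Network Analysis and Feedback Amplifier Design*. 1945.
- Boyer, Brassard, Høyer, Tapp. Tight bounds on quantum searching. Fortschr. Phys., 1998.
- Brassard, Høyer, Mosca, Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 2002.
- Buhrman, Cleve, de Wolf, Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.
- Chakraborty, Radhakrishnan, Raghunathan. Bounds for error reduction with few quantum queries. RANDOM, 2005.
- Devroye, Lerasle, Lugosi, Oliveira. Sub-Gaussian mean estimators. Ann. Statist., 2016.
- Grover. A fast quantum mechanical algorithm for database search. STOC, 1996.
- Grover. Fixed-point quantum search. Phys. Rev. Lett., 2005.
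- Guţoiu, Ciobanu, Popescu. Adaptive complete quantum search with unknown number of solutions. arXiv:2610.06364, 2026.
- Imai, Hayashi. Fourier analytic approach to phase estimation in quantum systems. New J. Phys., 2009.
- Ingham. A note on Fourier transforms. J. London Math. Soc., 1934.
- Ivanov, Totik. Fast decreasing polynomials. Constr. Approx., 1990.
- Li, Jamieson, DeSalvo, Rostamizadeh, Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. JMLR, 2018.
- Luby, Sinclair, Zuckerman. Optimal speedup of Las Vegas algorithms. Inf. Process. Lett., 1993.
- Tulsi, Grover, Patel. A new algorithm for fixed point quantum search. Quantum Inf. Comput., 2006.
- Yoder, Low, Chuang. Fixed-point quantum search with an optimal number of queries. Phys. Rev. Lett., 2014.

# Appendix

We use the following published facts.

- **(F1)** The acceptance probability of a $T$-query quantum algorithm is a multilinear polynomial in $x$ of degree at most $2T$ (Beals et al., 2001).
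- **(F2)** A Grover run with $j$ iterations and one check uses $j+1$ queries and fails with probability $\cos^2((2j+1)\theta)$. If $0<t<N$ and $j$ is uniform in $\{0,\dots,r-1\}$ with $r\ge1/\sin2\theta$, it succeeds with probability at least $1/4$ (Boyer et al., 1998).
- **(F3)** Given $1\le s\le N$, there is a procedure with $O(\sqrt{N/s})$ queries that finds a marked item with certainty when $t=s$ (Brassard et al., 2002).
- **(F4)** For each integer $M\ge1$, amplitude estimation with $M$ queries returns $\tilde\theta\in[0,\pi/2]$ such that $|\tilde\theta-\theta|\le\pi/M$ with probability at least $8/\pi^2$ (Brassard et al., 2002).

Under independent marking, $Z\sim\mathrm{Bin}(N,\lambda)$ denotes the number of marked items, and $\mu=\lambda N$. The Chernoff bounds give $\mathbb P(Z\le(1-\gamma)\mu)\le e^{-\gamma^2\mu/2}$ and $\mathbb P(Z\ge2\mu)\le e^{-\mu/3}$.

## A Lower Bounds

### A.1 Proof of Theorem 2.3

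Whether $\tau>T$ is determined after at most $\lfloor T\rfloor$ queries. By (F1), $\mathbb P_x(\tau>T)$ is a multilinear polynomial of degree at most $2T$. Under independent marking, a monomial of degree $k$ has expectation $\lambda^k$. So $F$ is a polynomial of degree at most $2T$, and it is nonnegative on $[0,1]$. Also $F(0)=1$, because the algorithm never stops on $x=0$. Lemma D.1 gives the claim. ∎

### A.2 Proof of Theorem 2.4

Fix $T$, and let $F_N$ be the function in Theorem 2.3 for the algorithm on $N$ items.

Suppose that $g_m\sqrt{1+u^2}<T$, that is, $\lambda(u)>(g_m/T)^2$. As $N\to\infty$, the event $Z/N\ge(g_m/T)^2$ has probability tending to one. On this event, $Z\ge1$ and $g_m\sqrt{N/Z}\le T$. Hence $\limsup_NF_N(\lambda(u))\le2^{-m}$. Since $g$ is nondecreasing,
$$\liminf_{N\to\infty}\ln\frac1{F_N(\lambda(u))}\ge\ln2\cdot\#\{m:g_m\sqrt{1+u^2}<T\}.$$
The integrands in Theorem 2.3 are nonnegative, so Fatou's lemma gives
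$$\ln2\sum_{m:\,g_m<T}\sqrt{(T/g_m)^2-1}\le2\pi T.$$
Divide by $T$, let $T\to\infty$, and apply monotone convergence. ∎

### A.3 Lower bound in Theorem 3.1

Suppose an algorithm meets the requirement with constant $C$, and set $T=C\sqrt{N/t_1}$. For $t_1\le t\le t_2$, choosing $\ln(1/\delta)=\sqrt{t/t_1}\ge1$ gives
$$\mathbb P_x(\tau>T)\le e^{-\sqrt{t/t_1}}.$$

Fix $\gamma\in(0,1/2)$ and write $\nu=\mu/t_1\le\mu$. If $2\le\nu\le R/2$, then $[(1-\gamma)\mu,2\mu]\subseteq[t_1,t_2]$. Therefore
$$F(\lambda)\le e^{-\gamma^2\nu/2}+e^{-\nu/3}+e^{-\sqrt{(1-\gamma)\nu}}.$$
Since $\sqrt{1-\gamma}>1-\gamma$, there is $\nu_0\ge2$, depending only on $\gamma$, such that the right side is at most $e^{-(1-\gamma)\sqrt\nu}$ for all $\nu\ge\nu_0$.

We have $|du/d\lambda|=1/(2\lambda^{3/2}\sqrt{1-\lambda})\ge1/(2\lambda^{3/2})$. For $R>2\nu_0$, Theorem 2.3 yields
$$2\pi C\sqrt{N/t_1}\ \ge\int_{\nu_0t_1/N}^{t_2/(2N)}(1-\gamma)\sqrt{\frac{\lambda N}{t_1}}\,\frac{d\lambda}{2\lambda^{3/2}}=\frac{1-\gamma}2\sqrt{N/t_1}\,\ln\frac R{2\nu_0}.$$
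Thus $C\ge(1-\gamma)\ln(R/(2\nu_0))/(4\pi)$, and $\gamma$ is arbitrary. ∎

### A.4 Lower bound in Theorem 4.3

Let $s_k=\min\{2^k,m_k\}$ and $v_k=\frac12\sqrt{N/2^k}$. For $k\le K$ we have $v_k\ge1$. If $u\le v_k$, then $1+u^2\le2v_k^2$, so $\mu\ge2^{k+1}$ and $\mathbb P(Z<2^k)\le e^{-2^k/4}$. With $T=Q$, this gives
$$1-F(\lambda(u))\ge(1-e^{-2^k/4})(1-2^{-m_k})\ge(1-e^{-s_k/4})^2.$$
For $s_k\ge1$ it follows that $F(\lambda(u))\le\min\{2e^{-s_k/4},0.96\}\le e^{-cs_k}$, for an absolute constant $c>0$. The last bound also holds for $s_k=0$.

The intervals $(v_k/\sqrt2,v_k]$ are disjoint, so Theorem 2.3 gives
$$2\pi Q\ge c\,(1-2^{-1/2})\sum_{k=0}^Kv_ks_k.\qquad∎$$

### A.5 Necessity in Theorem 4.4

Rescaling $g$ does not affect convergence, so assume the estimators have profile $g$. Fix $T$. Let $F_N(\lambda)$ be the probability that $\hat\theta\le g_1/T$ under independent marking. As in A.1, this is a polynomial of degree at most $2T$ that maps $[0,1]$ into $[0,1]$. The case $m=1$ of the profile gives $F_N(0)\ge1/2$.

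Suppose $\sqrt{t/N}>2g_m/T$. Since $\theta\ge\sqrt{t/N}$, the event $\hat\theta\le g_1/T$ implies an error above $g_m/T$, so it has probability at most $2^{-m}$. As in A.2, with $\ln_+=\max\{\ln,0\}$,
$$\liminf_{N\to\infty}\ln_+\frac{F_N(0)}{F_N(\lambda(u))}\ge\ln2\cdot\#\{m\ge2:2g_m\sqrt{1+u^2}<T\}.$$
By Lemma D.2, each function on the left has integral at most $2\pi T(1+\sqrt2)$. Apply Fatou's lemma, divide by $T$, and let $T\to\infty$. This gives
$$\sum_{m\ge2}\frac1{g_m}\le\frac{4\pi(1+\sqrt2)}{\ln2}.\qquad∎$$

## B Harmonic Grover Search

We prove the upper bound in Theorem 3.1. Fix $\gamma\in(0,1/2)$. Constants in $O_\gamma(\cdot)$ depend only on $\gamma$. Write $L=\ln(1/\delta)\ge\ln2$.

**Parameters.** Let $h(z)=-\ln\cos^2z$, which is even, nonnegative and $\pi$-periodic. Using $\sum_{j\in\mathbb Z}(z+j\pi)^{-2}=\sin^{-2}z$ and then $u=\cot z$,
$$\int_0^\infty\frac{h(z)}{z^2}dz=\int_0^{\pi/2}\frac{h(z)}{\sin^2z}dz=\int_0^\infty\ln(1+u^{-2})\,du=\pi.$$
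The truncation $h_A=\min\{h,A\}$ is uniformly continuous. We make three choices in order.

1. By monotone convergence, choose $A>1$ with $\int_{1/A}^Ah_A(z)z^{-2}dz\ge(1-\gamma/3)\pi$.

2. For $\theta>0$, let $Y_\theta$ be the set of $y=e^{k\eta}$, $k\in\mathbb Z$, with $1/A\le y\theta\le A$. The points $\ln(y\theta)$ form a progression of step $\eta$ across $[-\ln A,\ln A]$. So $\eta\sum_{y\in Y_\theta}h_A(y\theta)/(y\theta)$ is a Riemann sum, in the variable $\ln z$, for the integral in step 1. Choose $\eta$ so small that this sum is at least $(1-2\gamma/3)\pi$ for every offset of the progression, and hence for every $\theta$.

3. Put $n_y=2\lfloor y/2\rfloor+1$, so that $|n_y\theta-y\theta|\le\theta$. The set $Y_\theta$ has at most $J:=2\ln(A)/\eta+1$ elements, and each has $1/(y\theta)\le A$. By uniform continuity, choose $\theta_0\in(0,1/A]$ such that
$$\eta\sum_{y\in Y_\theta}\frac{h_A(n_y\theta)}{y\theta}\ge(1-\gamma)\pi\qquad\text{for all }0<\theta\le\theta_0.\tag{1}$$

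**Cost.** The pairs with $my\le D$ form an initial segment of the schedule, with $\lfloor D/y\rfloor$ runs for each $y\in Y$. We have $|Y|\le\ln(R)/(2\eta)+O_\gamma(1)$ and $\sum_{y\in Y}1/y=O_\gamma(1)$. So these runs use at most
$$\sum_{y\in Y}\frac Dy\Big(\frac y2+1\Big)\le D\Big(\frac{\ln R}{4\eta}+O_\gamma(1)\Big)\tag{2}$$
queries.

**Failure probability.** Let $t_1\le t\le t_2$ and $\theta\le\theta_0$. Since $\sqrt{t/N}\le\theta\le2\sqrt{t/N}$ and $\theta\le1/A$, we have $Y_\theta\subseteq Y$. By (F2) and independence, all the runs above fail with probability $e^{-E}$, where
$$E=\sum_{y\in Y}\lfloor D/y\rfloor\,h(n_y\theta)\ge\sum_{y\in Y_\theta}\Big(\frac Dy-1\Big)h_A(n_y\theta)\ge\frac{(1-\gamma)\pi D\theta}\eta-AJ.$$
The last step uses (1).

Suppose also that $L\ge AJ/\gamma$. Taking $D=(1+\gamma)\eta L/((1-\gamma)\pi\theta)$ gives $E\ge L$. By (2) and $1/\theta\le U$, HGS stops with probability at least $1-\delta$ within
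$$\frac{1+\gamma}{1-\gamma}\Big(\frac{\ln R}{4\pi}+O_\gamma(1)\Big)UL$$
queries.

**Remaining cases.** If $\theta>\theta_0$, classical sampling fails with probability at most $\delta$ after $\lceil L/\sin^2\theta_0\rceil=O_\gamma(UL)$ queries.

If $L<AJ/\gamma$, apply Corollary 4.2 with $g_m=64m^2$ and $m=\lceil L/\ln2\rceil=O_\gamma(1)$. That algorithm fails with probability at most $\delta$ after $O_\gamma(U)$ queries, which is $O_\gamma(UL)$.

**Combination.** Run the three algorithms on separate registers. Repeatedly give $\lceil1/\gamma\rceil$ queries to HGS and then one query to each of the others, and stop when any of them stops. This slows HGS by a factor of at most $1+2\gamma$, and the others by $O_\gamma(1)$. The combined algorithm depends on neither $t$ nor $\delta$, so
$$C(N,t_1,t_2)\le\frac{(1+2\gamma)(1+\gamma)}{1-\gamma}\cdot\frac{\ln R}{4\pi}+O_\gamma(1).$$
Since $\gamma$ is arbitrary, the proof is complete. ∎

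## C DeadlineGrid

### C.1 Proof of Theorem 4.1

Since $S<\infty$, we have $g_m\to\infty$. So only finitely many pairs have deadline at most $D$. Their total cost is at most
$$\sum_{m\ge1}\ \sum_{k:\,2^k\le D/g_m}2^k\le\sum_{m\ge1}\frac{2D}{g_m}=2SD.$$
Choose $k$ with $b^*\le2^k<2b^*$, and put $D=g_m2^k$. The pairs $(1,k),\dots,(m,k)$ all have deadline at most $D$. They give $m$ independent trials, each succeeding with probability at least $1/2$. Unless all of them fail, $\tau\le2SD\le4Sg_mb^*$. ∎

### C.2 Proof of Corollary 4.2

Define $\mathcal B(b)$ as follows, with $r=\lfloor b/4\rfloor$. If $r=0$, fail. Otherwise, query one uniformly random item, and make three Grover runs with independent iteration counts uniform in $\{0,\dots,r-1\}$. The cost is at most $3r+1\le b$.

If $t>3N/4$, the random item is marked with probability above $1/2$. If $1\le t\le3N/4$, then $\sin2\theta\ge\sin\theta=1/U$. For $r\ge U$, (F2) then gives success probability at least $1-(3/4)^3>1/2$.

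So we may take $b^*=4\lceil U\rceil\le8U$. Theorem 4.1 gives $\mathbb P(\tau>32Sg_mU)\le2^{-m}$, which proves the first claim. The second follows by rescaling $g$ and by Theorem 2.4. ∎

### C.3 Upper bound in Theorem 4.3

For each $k=0,\dots,K$, do the following, checking every returned index.

- If $m_k<2^k$, make $m_k$ independent calls to $\mathcal B(4\lceil\sqrt{N/2^k}\rceil)$ from C.2.
- If $m_k\ge2^k$ and $k<K$, run the procedure of (F3) for each integer $s\in[2^k,2^{k+1})$.
- If $m_k\ge2^k$ and $k=K$, query all $N<2^{K+3}$ items.

Step $k$ costs $O(\sqrt{N/2^k}\min\{2^k,m_k\})$.

Given $x\ne0$, let $k\le K$ be the largest index with $2^k\le t$. Step $k$ fails with probability at most $2^{-m_k}$. Since the $m_k$ are nondecreasing, every requirement that applies to $x$ is met. ∎

### C.4 Sufficiency in Theorem 4.4

Let $S=\sum_m1/g_m<\infty$. By (F4), there is an absolute constant $r$ such that the median of $r$ independent $M$-query estimates has error above $\pi/M$ with probability at most $1/64$. Call this median a trial with budget $M$.

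Put $M_m=\lfloor T/(rSg_m)\rfloor$, which is nonincreasing in $m$. For each $m$ with $M_m\ge1$, make one trial with budget $M_m$. This uses at most $r\sum_mM_m\le T$ queries. Let $\hat\theta_m$ be a median of the first $m$ trials, and set
$$I_m=[\hat\theta_m-\pi/M_m,\ \hat\theta_m+\pi/M_m]\cap[0,\pi/2].$$
When $M_m=0$, set $I_m=[0,\pi/2]$. In both cases, $I_m$ has length at most $4\pi rSg_m/T$.

Let $\hat m$ be the least index for which $\bigcap_{j\ge\hat m}I_j$ is nonempty. It exists because $I_j=[0,\pi/2]$ for all large $j$. Output any point $\hat\theta$ of this intersection.

If $\theta\notin I_j$, then at least $j/2$ of the first $j$ trials have error above $\pi/M_j$. Each of these trials has budget at least $M_j$. Hence
$$\mathbb P(\theta\notin I_j)\le2^j\,64^{-j/2}=4^{-j}.$$

Fix $m\ge1$. With probability at least $1-\sum_{j\ge m}4^{-j}\ge1-2^{-m}$, we have $\theta\in I_j$ for all $j\ge m$. Then $\hat m\le m$, so both $\hat\theta$ and $\theta$ lie in $I_m$. The estimator therefore has profile $4\pi rS\cdot g$. ∎

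## D Utility Lemmas

**Lemma D.1.** Let $G$ be a real polynomial of degree $d$ with $G\ge0$ on $[0,1]$ and $G(0)=1$. Then
$$\int_0^\infty\ln\frac1{G(\lambda(u))}\,du\le\pi d.$$
The integral converges absolutely, and equality holds if and only if all roots of $G$ lie in $(0,1]$.

*Proof.* Factor $G(\lambda)=\prod_{j=1}^d(1-c_j\lambda)$ over $\mathbb C$, and choose $z_j$ with $z_j^2=c_j-1$. Then
$$\ln\frac1{G(\lambda(u))}=\sum_{j=1}^d\ln\frac{|u-i|\,|u+i|}{|u-z_j|\,|u+z_j|}.$$
Each summand is even in $u$, has at most logarithmic singularities, and is $O(u^{-2})$ at infinity. So it is absolutely integrable.

For $\beta>0$, the function $\frac12\ln(v^2+\beta^2)$ has antiderivative $\frac v2\ln(v^2+\beta^2)-v+\beta\arctan(v/\beta)$. For $\beta=0$, the last term is omitted. It follows that, for every $z\in\mathbb C$,
$$\int_{-V}^V\ln|u-z|\,du=2V\ln V-2V+\pi|\mathrm{Im}\,z|+o(1)\qquad(V\to\infty).$$
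Thus the $j$-th summand has integral $\pi(1-|\mathrm{Im}\,z_j|)$ over $(0,\infty)$. This is at most $\pi$, with equality exactly when $c_j$ is real and at least one. ∎

**Lemma D.2.** Let $F$ be a real polynomial of degree at most $d$ with $0\le F\le1$ on $[0,1]$ and $F(0)=p>0$. Then
$$\int_0^\infty\ln_+\frac p{F(\lambda(u))}\,du\le\pi d\,(1+p^{-1/2}).$$

*Proof.* Let $G=F/p$. The Markov brothers' inequality, applied to $F-\frac12$ on $[0,1]$, gives $|F'|\le d^2$. Hence $G(\lambda(u))\le1+d^2/(pu^2)$, and
$$\int_0^\infty\ln_+G(\lambda(u))\,du\le\int_0^\infty\ln\Big(1+\frac{d^2}{pu^2}\Big)du=\frac{\pi d}{\sqrt p}.$$
Since $\ln_+(1/G)=\ln(1/G)+\ln_+G$, adding the bound of Lemma D.1 completes the proof. ∎
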